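# The Cost of Truth Maintenance in Tabular Symbolic Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A truth maintenance system only has to know what is possible, so one might expect it to be much smaller than a probabilistic reasoner on suitably chosen networks. We examine this expectation for *tabular* symbolic causal networks, in which every permitted instantiation of a variable and its direct causes can be retracted by an assumption of its own. The causal structure is fixed, while the finite domains and the tables are arbitrary. We (1) define a combinatorial quantity, the *breadth* of a network; (2) compile every sound and complete system of Horn justifications, cyclic or not, into a union of variable eliminations in nearly linear time; (3) deduce that, on each individual network, breadth gives up to polylogarithmic factors the least size of such a system, of a max-product circuit for the most probable scenario, and of a subtraction-free circuit for the probability of the observation within a constant factor; and (4) show that subtraction-free circuits for the exact probability can be polynomially larger.

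## Introduction

Two technicians $P,P'$ are sent to two machines $L,L'$. For each of the four technician–machine pairs, a database says that servicing fails if the technician is unqualified, and that it can also fail abnormally:

$$\mathsf{ab}_{p\ell}\wedge (P=p)\wedge (L=\ell)\ \supset\ \neg\mathsf{serviced}_{PL}.$$

We observe that all four servicings succeed, and ask which sets of abnormalities this rules out.

Suppose that the qualifications are the incidences of a projective plane of order $q$. The database then has about $q^3$ abnormalities, and every order of variable elimination creates a table with about $q^4$ entries. But two distinct technicians share only one machine, so $P=P'$ or $L=L'$. Using a different order in each case brings the cost down to about $q^3$.

This saving comes from the contents of the database and is invisible in its causal structure. Other databases might allow further savings, available to logic alone. A logical reasoner may use a premise twice, discard a subsumed conclusion, and propagate around cycles, and none of these steps is valid for probabilities. In other settings, Boolean computation is exponentially cheaper than its numerical counterpart (Jukna 2015).

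Darwiche and Pearl (1994) introduced symbolic causal networks as a logical counterpart of probabilistic ones. They remarked, in their footnote 9, on a symmetry between the costs of computing arguments and computing probabilities. We ask whether the symmetry holds for the *best possible* reasoners on *each particular* network.

For tabular networks over a fixed structure, we show that it does, up to polylogarithmic factors, when the logical reasoner is a system of Horn justifications and the probabilistic reasoner is a subtraction-free circuit that may err by a constant factor. The case split in the example is essentially the only saving there is. We also show that the symmetry fails for exact probabilities.

## Tabular Networks and Truth Maintenance

Fix a causal structure $\mathcal G$, a directed acyclic graph on a set $V$ of $n$ variables. **All implied constants depend on $\mathcal G$ alone.** The **family** of a variable consists of the variable and its direct causes.

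Each variable has finitely many ordinary values and one further value, *null*. It can be coded by a block of propositions. An **instantiation** is a set of pairs $(X,x)$, with $x$ an ordinary value of $X$ and at most one pair per variable. Its **scope** is the set of variables it mentions. We write $\alpha|S$ for the restriction of $\alpha$ to $S$, and we also read an instantiation as a conjunction.

**Definition 1 (Tabular Network)** *A tabular network gives each variable $X$ a table $R_X$ of instantiations of its family, called rows. Each row $t$ has its own exogenous proposition $a_t$, called an assumption. The micro theory of $X$ is*

$$X\neq\text{null}\ \supset\ \bigvee_{t\in R_X}t,\qquad\qquad a_t\supset\neg t\quad(t\in R_X).$$

Setting $X$ to null always satisfies its micro theory, so the theory constrains neither the direct causes nor the assumptions. A tabular network is therefore a symbolic causal network with multivalued variables.

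Let $O$ be the observation that no variable is null. A **scenario** is an instantiation of $V$ whose restriction to every family is a row. We assume that there is at least one. A set $E$ of assumptions is a **nogood** if it is inconsistent with the database and $O$. Equivalently, every scenario contains a row $t$ with $a_t\in E$. The monotone Boolean function that recognizes nogoods is the **argument** against $O$. Observed values of variables can be entered by assuming $a_t$ for the rows that contradict them.

**Definition 2 (Justification System)** *A justification system is a finite set of Horn rules $b_1\wedge\dots\wedge b_k\to c$. Its nodes are the assumptions, a node $\mathsf{false}$, and any auxiliary nodes. Its size is the number of occurrences of nodes in its rules. It is correct if, for every set $E$ of assumptions, it derives $\mathsf{false}$ from $E$ precisely when $E$ is a nogood.*

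This is the form in which an ATMS receives its knowledge (de Kleer 1986). The rules may be cyclic and may be tailored to the network. Monotone Boolean circuits are a special case. So is unit propagation on any encoding by clauses of bounded length, with one node per literal (compare Bessiere et al. 2009).

The corresponding probabilistic network attaches to each row $t\in R_X$ a parameter $\theta_t$, the probability of that value of $X$ given those values of its direct causes. The remaining probability goes to null. Hence

$$\Pr(O)=\sum_{\text{scenarios } g}\ \prod_{\text{rows } t\subseteq g}\theta_t .$$

A numerical **circuit** has parameters and positive constants as inputs, and gates of fan-in two. Its size is its number of nodes. It must work for all admissible parameter values, including zeros.

## Covers and Breadth

An order $\pi=(X_1,\dots,X_n)$ of $V$ determines **clusters** as follows. Start with the families as the current scopes. At step $i$, the cluster $C_i$ is the union of the current scopes containing $X_i$, and these scopes are replaced by $C_i\setminus\{X_i\}$.

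**Definition 3 (Cover)** *Given a set $\mathcal C$ of instantiations, let $\Gamma_\pi$ be the set of scenarios whose restrictions to all clusters of $\pi$ lie in $\mathcal C$. We call $\mathcal C$ a cover if every scenario lies in some $\Gamma_\pi$.*

Using different decompositions for different parts of the data is an idea of Marx (2013), developed by Abo Khamis, Ngo, and Suciu (2017). The next quantity limits what it can achieve.

**Definition 4 (Breadth)** *A set of scenarios is separated if every order has a cluster on which the members of the set have pairwise different restrictions. The breadth $\beta$ of a network is the largest size of a separated set.*

We can now state the main result.

**Theorem 1** *For every tabular network over the fixed structure $\mathcal G$, each of the following has minimum size $O(\beta)$ and $\Omega(\beta/\log^{2n}(2\beta))$:*

1. *a correct justification system;*
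2. *a monotone Boolean circuit for the argument against $O$;*
3. *a $(\max,\times)$ circuit for the probability of a most probable scenario;*
4. *a $(+,\times)$ circuit whose value always lies between $\Pr(O)$ and $n!\,\Pr(O)$.*

The closest earlier result is due to Fan, Koutris, and Zhao (2024). They extract what amounts to a cover from a tropical or arithmetic circuit, and obtain tight worst-case bounds in terms of entropic width. Komarath, Pandey, and Rahul (2023) give tight monotone arithmetic bounds for full binary tables. Berkholz and Vinall-Smeeth (2026) give worst-case bounds for decomposable circuits. These arguments rely on each product combining disjoint parts of a scenario, a property that justification systems lack. Theorem 1 covers such systems, and it applies to every network rather than to the hardest network of a given size.

Both of our restrictions matter. If all rows shared one assumption, the argument would be trivial whatever the breadth. If the structure may grow, take $k$ roots with two ordinary values each, one effect with a single ordinary value for each pair of roots, and full tables. The breadth is $2^k$, since some cluster contains all the roots. Yet resolution on two-literal clauses detects every nogood with a cubic number of justifications.

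We first relate covers to circuits and to breadth.

**Lemma 1** *For any $\mathcal C$ and $\pi$ with $\Gamma_\pi\neq\emptyset$, the sum $Z_\pi=\sum_{g\in\Gamma_\pi}\prod_{t\subseteq g}\theta_t$ has a $(+,\times)$ circuit of size $O(|\mathcal C|)$. The same holds with $\max$ in place of $+$.*

*Proof.* Run variable elimination along $\pi$. At step $i$, consider only those $\alpha\in\mathcal C$ with scope $C_i$. Multiply the entries that $\alpha$ selects in the current tables containing $X_i$, skipping $\alpha$ if an entry is missing. Add the product to entry $\alpha|(C_i\setminus\{X_i\})$ of the new table. Each $\alpha$ costs $O(1)$ gates, and distributivity gives $Z_\pi$. ∎

Call a collection $\mathcal B$ of subsets of $V$ **blocked** if it is closed under subsets and every order has a cluster outside $\mathcal B$. In particular $V\notin\mathcal B$. The following is immediate from the definitions.

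> (∗) If $\mathcal C$ is closed under restriction and a scenario $g$ lies in no $\Gamma_\pi$, then $\mathcal B_g=\{S: g|S\in\mathcal C\}$ is blocked.

**Lemma 2** *The smallest cover has size $\Theta(\beta)$.*

*Proof.* A separated set has at most $|\mathcal C|$ members in each $\Gamma_\pi$. So every cover satisfies $\beta\le n!\,|\mathcal C|$.

Conversely, for each blocked $\mathcal B$, choose a maximal set $\mathcal P_{\mathcal B}$ of scenarios such that $g\cap g'$ has its scope in $\mathcal B$ for all distinct members $g,g'$. This set is separated, because its members differ on any cluster outside $\mathcal B$. Let $\mathcal C$ consist of all restrictions of members of all these sets. Then $|\mathcal C|=O(\beta)$.

By maximality, and because $V\notin\mathcal B$, every scenario $g$ agrees with some member of $\mathcal P_{\mathcal B}$ on a set outside $\mathcal B$. Thus $\mathcal B_g\ne\mathcal B$ for every blocked $\mathcal B$. By (∗), $\mathcal C$ is a cover. ∎

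## Compiling Justification Systems

The remaining step is to recover a cover from a justification system whose auxiliary nodes have no known meaning. This can be done without enumerating scenarios.

**Theorem 2** *For each causal structure there is a deterministic algorithm that, given a correct justification system of size $s$ for a tabular network, outputs a cover of size $O(s\log^{2n}s)$ in time $s(\log s)^{O(1)}$.*

Here each assumption is labelled by its row, and comparing two values takes unit time.

The proof uses sunflowers and random labels, an idea from the monotone lower bounds for cliques (Razborov 1985; Alon & Boppana 1987). Obtaining negative examples from an unsatisfiable constraint system is familiar from lifting theorems (Garg et al. 2018; de Rezende & Vinyals 2025). Those results concern specially constructed functions. To handle arbitrary tables, we need a constraint system for every blocked collection.

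**Lemma 3** *Let $\mathcal B$ be blocked and contain every family. There are a finite set $\Lambda$ and nonempty sets $Q_S\subseteq\Lambda^S$, for $S\in\mathcal B$, such that:*

*(a) if $S'\subseteq S\in\mathcal B$, then $Q_{S'}$ is exactly the set of restrictions of members of $Q_S$;*

*(b) no $\lambda\in\Lambda^V$ satisfies $\lambda|F\in Q_F$ for all families $F$.*

This is a form of the connection between local consistency and tree projections (Greco & Scarcello 2017). We include a proof, whose second step adapts the restricted dualities of Nešetřil and Ossona de Mendez (2008).

*Proof. Step 1: an infinite system.* We create *points*, each with a *sort* in $V$. We also create *cells*, which are sets of points whose sorts are distinct and form a member of $\mathcal B$. Initially the empty set is the only cell.

At each stage, take a cell $I$ and a variable $X$ outside its sorts such that $\mathrm{sorts}(I)\cup\{X\}\in\mathcal B$. Create a new point $u$ of sort $X$, put $\mathrm{base}(u)=I$, and declare all subsets of $I\cup\{u\}$ to be cells. Schedule the stages so that every eligible pair is eventually treated. Then:

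(i) if $S'\subseteq S\in\mathcal B$, every cell with sorts $S'$ extends to a cell with sorts $S$;

(ii) if $u$ is the youngest point of a cell $I$, then $I\subseteq\mathrm{base}(u)\cup\{u\}$.

A *copy* is a map $\varphi$ that sends each variable to a point of that sort and each family to a cell. We claim that no copy exists. Given one, order the variables from youngest image to oldest. Inductively, every current scope is mapped to a cell. By (ii), the scopes containing $X_i$ are all mapped into $\mathrm{base}(\varphi(X_i))\cup\{\varphi(X_i)\}$. So $\varphi(C_i)$ is a cell, which continues the induction. Hence all clusters lie in $\mathcal B$, a contradiction.

*Step 2: a finite system.* Color the points so that the color determines the sort, and so that each $u$ differs in color from all points reachable from it in $1$ to $n$ moves from a point to a member of its base. There are at most $n^{n+1}$ such points, all older than $u$. Greedy coloring therefore uses finitely many colors.

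Let $\gamma$ choose one color for each sort, and let $U_\gamma$ be the set of points with the chosen colors. For $u\in U_\gamma$, define its *parent* to be the youngest member of $\mathrm{base}(u)\cap U_\gamma$, if there is one. By (ii) and induction, every member of $\mathrm{base}(u)\cap U_\gamma$ is an ancestor of $u$. By the coloring, any $n+1$ or fewer consecutive points on a chain of parents have distinct sorts. So the whole chain has at most $n$ points, with distinct sorts. A nonempty cell inside $U_\gamma$ thus consists of its youngest point and those ancestors that have the appropriate sorts.

Working from the leaves of this forest upward, define the *type* of $u$ to consist of:

- its sort;
- the sort sets of the cells inside $U_\gamma$ whose youngest point is $u$;
- the set of types of its children.

The depth is bounded, so there are finitely many types. Let $\rho_\gamma(u)$ be the sequence of types from the root to $u$.

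For each sequence $\sigma$ that occurs, choose a point $h_\gamma(\sigma)$ having that sequence. Do this by increasing length, so that $h_\gamma(\sigma')$ is a child of $h_\gamma(\sigma)$ whenever $\sigma'$ extends $\sigma$ by one type. This is possible because a type lists the types of the children. The map $u\mapsto h_\gamma(\rho_\gamma(u))$ preserves types and parents. It therefore sends cells inside $U_\gamma$ to cells.

Label each point $u$ by its color and by all the sequences $\rho_\gamma(u)$ with $u\in U_\gamma$, indexed by $\gamma$. Let $\Lambda$ be the finite set of labels, and let $Q_S$ be the set of label patterns of cells with sorts $S$. Nonemptiness and (a) follow from (i) and the closure of cells under subsets.

Suppose that $\lambda$ violates (b), and let $\gamma(X)$ be the color recorded in $\lambda(X)$. For each family $F$, some cell has pattern $\lambda|F$, and this cell lies inside $U_\gamma$. Applying $h_\gamma$ to the $\gamma$-component of each $\lambda(X)$ therefore gives a copy, contrary to Step 1. ∎

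*Proof of Theorem 2.* By adding auxiliary nodes, we may assume that each rule has at most two antecedents. This changes $s$ by a constant factor.

Fix a blocked $\mathcal B$ containing all families. We shall construct a small set $W$ of instantiations, with scopes outside $\mathcal B$, such that every scenario extends a member of $W$. Take $\Lambda$ and $Q_S$ from Lemma 3, and put $p=|\Lambda|^{-n}$. Choose an integer $r=O(\log s)$, with $r\geq2$, such that

$$s\,m\,(1-p)^r<p,\qquad\text{where } m=(rn+1)^n. \tag{1}$$

*The procedure.* Each node $c$ holds a set $T_c$ of instantiations with scopes in $\mathcal B$, called its *terms*. Initially $T_{a_t}=\{t\}$, every other node has $T_c=\{\emptyset\}$, and $W=\emptyset$.

Consider a rule with consequent $c$, and a term $\alpha\in T_c$. The *candidates* of this pair are the consistent unions $\alpha\cup\delta$, where $\delta$ is a term of an antecedent. If $\alpha$ itself is a candidate, the pair is *supported*. Otherwise, greedily choose a maximal collection of candidates that have scopes in $\mathcal B$ and pairwise intersections equal to $\alpha$. If it has at least $r$ members, the pair is again supported. If it has fewer, *refine* the pair:

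1. Add to $W$ all candidates with scopes outside $\mathcal B$.
2. Let $M$ be the set of variable–value pairs that occur in the chosen collection but not in $\alpha$. Replace $\alpha$ in $T_c$ by the terms $\alpha\cup\{e\}$ for $e\in M$.

We have $|M|\le rn$, and the new terms have scopes in $\mathcal B$. By maximality, every candidate with scope in $\mathcal B$ contains a member of $M$. Repeat until all pairs are supported.

*Size and time.* The terms ever placed at one node, counted with repetition, form a tree of depth at most $n$ and branching at most $rn$. There are thus at most $m$ of them. So the procedure stops, and $|W|\le sm^2$. A rule must be re-examined only when the terms of one of its three nodes change. The total time is therefore $sm^{O(1)}$.

*An invariant.* For a scenario $g$, let $E_g=\{a_t:t\not\subseteq g\}$. Call a node *open for $g$* if it is not derivable from $E_g$. The procedure maintains:

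> (I) If $g$ extends no member of $W$ and $c$ is open for $g$, then $g$ extends a term of $c$.

This holds initially, since $a_t$ can be open only if $t\subseteq g$. Now suppose that $\alpha\in T_c$ is refined, $g\supseteq\alpha$, $c$ is open for $g$, and $g$ extends no member of the updated $W$. Some antecedent of the rule is open for $g$, so $g$ extends one of its terms $\delta$. The candidate $\alpha\cup\delta$ was not added to $W$, so its scope is in $\mathcal B$. It therefore contains some $e\in M$, and $g$ extends the new term $\alpha\cup\{e\}$.

*At the end, $\mathsf{false}$ has no terms.* Give every variable–value pair an independent uniform label from $\Lambda$. Call an instantiation with scope $S\in\mathcal B$ *active* if its label pattern lies in $Q_S$. Nonemptiness and Lemma 3(a) give three facts:

- each such instantiation is active with probability at least $p$;
- restrictions of an active instantiation are active;
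- given the labels of an active $\alpha$, any extension of $\alpha$ with scope in $\mathcal B$ is active with probability at least $p$.

Say that a supported pair *fails* if its term $\alpha$ is active but none of its candidates is. This cannot happen if $\alpha$ is itself a candidate. Otherwise there are $r$ candidates that are disjoint outside $\alpha$, and their activity is independent given the labels of $\alpha$. So the pair fails with probability at most $(1-p)^r$.

There are at most $sm$ pairs. If $\mathsf{false}$ had a term, then by (1) some labelling would make that term active while no pair fails. Fix such a labelling, and put

$$E=\{a_t: t\text{ is not active}\},\qquad D=\{c: c\text{ has no active term}\}.$$

By Lemma 3(b), every scenario has an inactive row, so $E$ is a nogood. Every term of $a_t$ contains $t$, so $E\subseteq D$.

The set $D$ is also closed under the rules. Indeed, if a consequent has an active term, then some candidate is active, and so some antecedent has an active term. Since $\mathsf{false}\notin D$, the system does not derive $\mathsf{false}$ from the nogood $E$. This contradicts correctness.

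No $E_g$ is a nogood, so $\mathsf{false}$ is open for every scenario. By (I), every scenario extends a member of $W$.

*The cover.* Run the procedure for each of the constantly many choices of $\mathcal B$, obtaining sets $W_{\mathcal B}$. Let $\mathcal C$ consist of all restrictions of their members and of the rows whose assumptions occur in the system. Then $|\mathcal C|=O(sm^2)=O(s\log^{2n}s)$.

If $t$ is a row of a scenario $g$, then $E_g\cup\{a_t\}$ is a nogood and $E_g$ is not. So $a_t$ occurs in the system, and $\mathcal B_g$ contains every family. If $\mathcal B_g$ were blocked, $g$ would extend a member of $W_{\mathcal B_g}\subseteq\mathcal C$ with scope outside $\mathcal B_g$. That contradicts the definition of $\mathcal B_g$. By (∗), $\mathcal C$ is a cover. ∎

*Proof of Theorem 1.* Take a cover of size $O(\beta)$ from Lemma 2. By Lemma 1, $\sum_\pi Z_\pi$ has a circuit of size $O(\beta)$. It counts each scenario between $1$ and $n!$ times, which gives the upper bound for item 4. Replacing sums by maxima gives item 3.

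Any circuit as in item 3 or 4 yields one as in item 2 with no more gates. Set $\theta_t=0$ when $a_t$ is assumed, and let $\theta_t$ be small and positive otherwise. The output then vanishes exactly on nogoods. A product vanishes when either input does, and a sum or maximum vanishes when both do.

A circuit as in item 2 yields a correct justification system of proportional size. This proves all the upper bounds, and it reduces all the lower bounds to item 1.

For a correct system of size $s$, Theorem 2 and Lemma 2 give $\beta=O(s\log^{2n}s)$. If $s\le\beta$, this implies the stated bound, and otherwise the bound is immediate. ∎

## Exact Probabilities

The sets $\Gamma_\pi$ may overlap, and this is the source of the factor $n!$. The overlap cannot always be removed cheaply.

**Theorem 3** *There is a fixed causal structure with, for every prime power $q$, a tabular network that has a correct justification system of size $O(q^6)$, while every $(+,\times)$ circuit computing $\Pr(O)$ exactly has size $\Omega(q^7)$.*

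Overlap is known to help for general Boolean functions with a growing number of variables (Bova et al. 2016). Here the structure is fixed and the scenarios are defined by its tables alone. A related worst-case question about counting is raised by Abo Khamis and Chen (2026).

*Proof. The network.* There are eight roots. The ordinary values of $P,P'$ are the points of a projective plane of order $q$, and those of $L,L'$ are its lines. The roots $A_1,A_2,B_1,B_2$ have $q$ ordinary values each. Call two roots *adjacent* unless they form one of the pairs

$$PP',\quad LL',\quad PA_2,\quad P'A_1,\quad LB_2,\quad L'B_1.$$

Each adjacent pair has a common effect with a single ordinary value. The four point–line tables contain the incident pairs, and all other tables are full. Every scenario has $P=P'$ or $L=L'$. The construction is symmetric under exchanging points with lines and $A_i$ with $B_i$.

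*Upper bound.* For scenarios with $L=L'$, eliminate the effects, then $P$, then $P'$, and then the rest. Apart from families, every cluster is contained in one of

$$\{P,L,L',A_1,B_1,B_2\},\quad\{P',L,L',A_2,B_1,B_2\},\quad\{L,L',A_1,A_2,B_1,B_2\}.$$

These scenarios have $O(q^6)$ restrictions to each cluster. The case $P=P'$ is symmetric. So there is a cover of size $O(q^6)$, and Lemma 2 and Theorem 1 apply.

*Decomposing a circuit.* Take an exact circuit of size $s$ in which every gate feeds the output. It computes $\Pr(O)$ as a polynomial, because the admissible parameters contain an open set.

There is no cancellation. So for each gate $u$, some monomial, multiplied by any monomial of $u$, gives the monomial of a scenario. It follows that all monomials of $u$ use the same set $\tau(u)$ of tables, once each. They also agree on every variable that occurs in tables both inside and outside $\tau(u)$.

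Expand the output into parse trees by choosing one input at each sum. In a parse tree, the nonempty sets $\tau(u)$ form a binary tree whose leaves are the tables. Call it the *shape* of the parse tree. There are $O(1)$ shapes.

An internal node of a shape divides the tables into three parts: those under each of its two children, and the rest. Its *bag* is the set of variables that occur in at least two parts.

Select one internal node in each shape. Group the parse trees by their shape and by the product gate at the selected node. Within a group, the choices for the three parts are independent, and the gate fixes the values of the bag. Thus $\Pr(O)$ is a sum of $O(s)$ *products* $f_1f_2f_3$, each with one factor per part and a fixed bag instantiation.

*Selecting the nodes.* For a root $X$, let $\Sigma_X$ be the subtree of the shape that spans the tables mentioning $X$. An internal node lies in $\Sigma_X$ exactly when its bag contains $X$. Adjacent roots have intersecting subtrees.

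Consider $\Sigma_{A_1},\Sigma_{A_2},\Sigma_{B_1},\Sigma_{B_2}$ and the four subtrees $\Sigma_X\cup\Sigma_Y$ with $X\in\{P,P'\}$ and $Y\in\{L,L'\}$. These eight subtrees intersect pairwise, so they have a common node. It is internal, since no table mentions more than two roots. Its bag contains $A_1,A_2,B_1,B_2$, together with both lines or both points.

Suppose that it contains both lines. While all tables mentioning $P$ or $P'$ lie in a single part, move to the neighboring node in that direction. Each of the six roots $A_i,B_i,L,L'$ is adjacent to $P$ or $P'$, so the new node lies in all six subtrees and is internal. The walk never turns back, so it stops. Select the node where it stops.

At this node, either $P$ or $P'$ is in the bag, or the two are confined to different parts. So each resulting product fixes $L$, $L'$ and $w=(A_1,A_2,B_1,B_2)$, and its coefficients form a matrix of rank at most one in $(P,P')$. Call it a *line product*. The remaining shapes give *point products* in the symmetric way.

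*Counting.* Let $x(g)$ and $y(g)$ be the total coefficients of scenario $g$ in the line products and the point products. Then $x(g)+y(g)=1$. Put $N=q^4(q^2+q+1)$. There are $N(q+1)$ scenarios with both $P=P'$ and $L=L'$. By symmetry, assume that $y\ne0$ on at least half of them.

For each of the $N$ pairs $(w,\ell)$, arrange the scenarios with this $w$ and with $L=L'=\ell$ in a matrix indexed by $(P,P')\in\ell\times\ell$. The products contribute to these matrices as follows:

- a line product affects at most one matrix, with rank at most one;
- a point product with $P\ne P'$ affects at most one entry of one matrix, since two points determine a line;
- a point product with $P=P'$ affects only diagonals.

In each matrix, the diagonal part of $y$ therefore equals the all-ones matrix minus the contributions of the first two kinds. The rank of a diagonal matrix is its number of nonzero entries. Summing ranks over all the matrices gives

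$$N(q+1)/2\ \le\ N+O(s).$$

Hence $s=\Omega(q^7)$. ∎

## Applications of Breadth

Throughout this section, the structure is fixed and the networks are tabular.

**Probabilistic inference from justifications** A correct justification system of size $s$ contains no numbers, yet it suffices for probabilistic inference at nearly the same cost. Count arithmetic operations at unit cost, and suppose that $\Pr(O)>0$. Theorem 2 and Lemma 1 give a most probable scenario, and all the sums $Z_\pi$, in time $s(\log s)^{O(1)}$.

Now use the method of Karp and Luby (1983). Choose $\pi$ with probability proportional to $Z_\pi$. Draw $g\in\Gamma_\pi$ in proportion to its probability, by a backward pass through the elimination tables. Accept $g$ if $\pi$ is the first order whose $\Gamma_\pi$ contains it.

A trial takes polylogarithmic time and succeeds with probability $\Pr(O)/\sum_\pi Z_\pi\ge1/n!$. Accepted scenarios are exact samples from the posterior given $O$. Moreover, $O(\varepsilon^{-2}\log(2/\eta))$ trials estimate $\Pr(O)$ within a factor $1\pm\varepsilon$ with probability at least $1-\eta$.

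**Nearly optimal truth maintenance** The maximal sets in Lemma 2 can be found greedily from the list of scenarios, whose length is polynomial in the table sizes. So polynomial time suffices to build a justification system within a polylogarithmic factor of the smallest one. The largest of these sets certifies the matching lower bound.

**Lower bounds** To prove a lower bound, it is enough to exhibit a separated set. For example, let all tables be full, with $d\ge2n$ ordinary values per variable, and let the moral graph have treewidth $k$. Every order then has a cluster of at least $k+1$ variables. Take a prime $q$ between $d/2$ and $d$, and evaluate the polynomials of degree at most $k$ over $\mathbb F_q$ at $n$ distinct points. The resulting $q^{k+1}$ scenarios are separated. An optimal order gives the matching upper bound, so $\beta=\Theta(d^{k+1})$.

More generally, Theorem 1 transfers any lower bound for max-product circuits on a network to Horn justification systems for the same network, with polylogarithmic loss. The proofs use only that the families are distinct sets whose union is $V$. They therefore apply equally to any fixed join of tables with distinct scopes.

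## Conclusion

For tabular networks over a fixed causal structure, breadth determines the cost of Horn truth maintenance on every individual network, up to polylogarithmic factors. Auxiliary nodes, repeated premises and cyclic propagation save no more than this over variable elimination with a case split. Any correct justification system can be converted, in nearly linear time, into a procedure for most probable scenarios, exact sampling and approximate probabilities.

Exact subtraction-free computation of probabilities can require size $\Omega(\beta^{7/6})$. We have not determined whether its cost is always bounded by a power of $\beta$ whose exponent is independent of the structure. The constants from Lemma 3 also grow very quickly with the number of variables, and their true growth remains open.
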